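# A Short Proof of the Consistency of Universal Directed Information Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, Permuter, Kim, and Weissman showed that, for jointly stationary ergodic finite-alphabet processes, every universal sequential probability assignment yields an $L_1$-consistent estimate of the causally conditional entropy rate, and hence of the directed information rate. We give a short, self-contained proof of their theorem. One elementary inequality is applied twice: to the universal assignment and to a Markov approximation of the source. The proof needs no martingale convergence, no generalized ergodic theorem, and no Pinsker inequality. For stationary ergodic Markov sources and assignments with logarithmic redundancy, the same inequality estimates the causally conditional entropy rate with error $O(\sqrt{(\log n)/n})$.**

## I. Introduction

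Directed information, studied by Massey [1] and Kramer [2], measures how much one process reveals about another when only causal access is allowed. It characterizes the capacity of many channels with feedback and is used to detect causal influence in data; see [3] for a survey.

Zhao, Permuter, Kim, and Weissman [4] proposed estimating its rate by running a universal predictor and averaging the conditional entropies of the predictions. Their main result [4, Theorem 1] is the $L_1$ consistency of this average for all jointly stationary ergodic finite-alphabet processes. The resulting estimator is also treated by Jiao et al. [5, Theorem 2].

The proof in [4] has two halves, with separate tools. The first compares the universal predictor with the true one, using a compactness lemma, Pinsker's inequality, two applications of Jensen's inequality, and the chain rule. The second shows that the estimate formed from the true predictor converges. It passes to the infinite past by martingale convergence and then invokes Breiman's generalized ergodic theorem.

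Our observation is that the second half needs no tools of its own beyond the ordinary mean ergodic theorem. The estimate formed from *any* predictor differs from the one formed from the true predictor by at most a constant times the square root of the per-symbol redundancy. The predictor that remembers only the last $k$ symbols has small redundancy, and its estimate is a plain ergodic average. Two applications of this bound therefore prove the theorem, and the infinite past never appears.

The ingredients have precedents. The comparison with the true predictor through the chain rule is from [4], and its Hellinger form is standard in sequence prediction [6]. Markov approximation is the device behind the proofs of the Shannon–McMillan theorem by Gallager [7] and by Algoet and Cover [8]. Lemma 1 below is a crude form of known bounds: see Reeb and Wolf [9] and Sekatski et al. [10] for entropy, and Liu et al. [11] for conditional entropy. We prove it directly and use none of those results. Our contribution is the way these ingredients combine to shorten the proof.

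Notation: The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and logarithms are natural. We write $Z_i=(X_i,Y_i)$, $\mathcal Z=\mathcal X\times\mathcal Y$, $Z_i^j=(Z_i,\dots,Z_j)$, and $Z^j=Z_1^j$. The law of $\mathbf Z$ is $P$. For a random variable $V$, $\|V\|_2=(\mathsf E V^2)^{1/2}$. The Euclidean norm of a vector is $\|\cdot\|$.

## II. Preliminaries

### A. Directed information

The causally conditional entropy and the directed information are

$$H(Y^n\|X^n)=\sum_{i=1}^n H(Y_i|X_i,Z^{i-1}),\qquad I(X^n\to Y^n)=H(Y^n)-H(Y^n\|X^n).$$

For stationary $\mathbf Z$, dividing by $n$ and letting $n\to\infty$ defines the rates $\mathrm H(\mathbf Y\|\mathbf X)$ and $\mathrm I(\mathbf X\to\mathbf Y)=\mathrm H(\mathbf Y)-\mathrm H(\mathbf Y\|\mathbf X)$. Put

$$a_k=H(Z_{k+1}|Z^k),\qquad b_k=H(Y_{k+1}|X_{k+1},Z^k).$$

By stationarity, and because conditioning reduces entropy, these nonnegative sequences decrease to limits $a$ and $b$. Since $H(Y^n\|X^n)=b_0+\dots+b_{n-1}$, we have $b=\mathrm H(\mathbf Y\|\mathbf X)$.

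### B. Universal sequential probability assignment

A sequential probability assignment $Q$ specifies a distribution $Q(\cdot|z^{i-1})$ on $\mathcal Z$ for every history $z^{i-1}$. Let $Q_i=Q(\cdot|Z^{i-1})$ be its random prediction at time $i$. The source law $P$ is itself such an assignment, with $P_i$ the conditional law of $Z_i$ given $Z^{i-1}$. By the chain rule, the redundancy of $Q$ is

$$D_n(Q)\triangleq D(P_{Z^n}\|Q_{Z^n})=\sum_{i=1}^n\mathsf E\,D(P_i\|Q_i).\tag{1}$$

**Definition 1** *An assignment $Q$ is universal if $D_n(Q)/n\to0$ for every stationary $P$.*

### C. The mean ergodic theorem

If $\mathbf Z$ is stationary and ergodic, then for every $g:\mathcal Z^k\to\mathbb R$,

$$\frac1n\sum_{i=k+1}^n g(Z_{i-k}^{i-1})\longrightarrow\mathsf E\,g(Z^k)\quad\text{in }L_2.\tag{2}$$

This is a special case of von Neumann's theorem, and it is the only ergodic result we use.

For completeness, here is the textbook argument. Let $U$ be the shift isometry of $L_2(P)$. Time averages of differences $v-Uv$ telescope, so they tend to zero on the closure of these differences. A vector $w$ orthogonal to all the differences satisfies $\langle w,Uw\rangle=\|w\|_2^2$. Hence $Uw=w$, and $w$ is constant by ergodicity. The closure therefore contains every function of mean zero.

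## III. Estimation of $\mathrm I(\mathbf X\to\mathbf Y)$

For a distribution $p$ on $\mathcal Z$, let $f(p)\in[0,\log|\mathcal Y|]$ be the conditional entropy $H(Y|X)$ when $(X,Y)\sim p$. The estimator of [4] is

$$\widehat H_Q=\widehat H_Q(X^{n-1},Y^{n-1})=\frac1n\sum_{i=1}^n f(Q_i).$$

Throughout, $c=4|\mathcal Z|$.

**Lemma 1** *For all distributions $p$ and $q$ on $\mathcal Z$,*

$$|f(p)-f(q)|\le c\sqrt{D(p\|q)}.$$

*Proof:* The function $\phi(u)=-u^2\log u^2$ is 2-Lipschitz on $[0,1]$, since $\phi'(u)=4u\log(1/u)-2u$ is a difference of two numbers in $[0,2]$. Now

$$f(p)=\sum_{x,y}\phi\big(\sqrt{p(x,y)}\big)-\sum_x\phi\big(\sqrt{p(x)}\big)$$

has at most $2|\mathcal Z|$ terms. The argument of each is the Euclidean length of a subvector of $\sqrt p=(\sqrt{p(z)})_{z\in\mathcal Z}$, so it changes by at most $\|\sqrt p-\sqrt q\|$ when $p$ is replaced by $q$. Thus $|f(p)-f(q)|\le c\,\|\sqrt p-\sqrt q\|$. Finally, $1-t\le\log(1/t)$ gives

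$$\|\sqrt p-\sqrt q\|^2=2\sum_{z:\,p(z)>0}p(z)\Big(1-\sqrt{q(z)/p(z)}\Big)\le D(p\|q).\qquad\blacksquare$$

**Lemma 2** *For every sequential probability assignment $Q$ and every $n$,*

$$\|\widehat H_Q-\widehat H_P\|_2\le c\sqrt{D_n(Q)/n}.$$

*Proof:* By convexity of the square, Lemma 1, and (1),

$$\mathsf E\big(\widehat H_Q-\widehat H_P\big)^2\le\frac1n\sum_{i=1}^n\mathsf E\big(f(Q_i)-f(P_i)\big)^2\le\frac{c^2}{n}D_n(Q).\qquad\blacksquare$$

**Theorem 1** ([4, Theorem 1]) *Let $(\mathbf X,\mathbf Y)$ be jointly stationary and ergodic with finite alphabets, and let $Q$ be a universal sequential probability assignment. Then*

$$\lim_{n\to\infty}\widehat H_Q(X^{n-1},Y^{n-1})=\mathrm H(\mathbf Y\|\mathbf X)\quad\text{in }L_2\text{, and hence in }L_1.$$

*Proof:* Fix $k\ge1$. Let $R$ be the assignment for which $R_i$ is the conditional law of $Z_i$ given $Z_{i-k}^{i-1}$ when $i>k$, and $R_i=P_i$ when $i\le k$. For $i>k$,

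$$\mathsf E\,D(P_i\|R_i)=H(Z_i|Z_{i-k}^{i-1})-H(Z_i|Z^{i-1})=a_k-a_{i-1}\le a_k-a,$$

so $D_n(R)/n\le a_k-a$ for all $n$. Also, for $i>k$, stationarity gives $f(R_i)=g(Z_{i-k}^{i-1})$ for a fixed function $g$ with $\mathsf E\,g(Z^k)=b_k$. Therefore

$$\begin{aligned}
\|\widehat H_Q-b\|_2
&\le\|\widehat H_Q-\widehat H_P\|_2+\|\widehat H_P-\widehat H_R\|_2+\|\widehat H_R-b_k\|_2+(b_k-b)\\
&\overset{(a)}{\le}c\sqrt{D_n(Q)/n}+c\sqrt{a_k-a}+\|\widehat H_R-b_k\|_2+(b_k-b)\\
&\overset{(b)}{\longrightarrow}c\sqrt{a_k-a}+(b_k-b)\qquad\text{as }n\to\infty,
\end{aligned}$$

where

- (a) is Lemma 2, applied to $Q$ and to $R$;
- (b) follows from universality and (2), the first $k$ terms of $\widehat H_R$ contributing $O(1/n)$.

The last expression tends to zero as $k\to\infty$, and $b=\mathrm H(\mathbf Y\|\mathbf X)$. ∎

The proof uses universality only for the source at hand. Since Lemma 2 concerns a single $n$, the assignment may also change with $n$, as it does when it comes from a sequence of block codes.

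When $\mathcal X$ is a single point, $f$ is the ordinary entropy, and Theorem 1 estimates $\mathrm H(\mathbf Y)$. The process $\mathbf Y$ is stationary and ergodic whenever the pair is, so subtraction gives the following.

**Corollary 1** *Let $(\mathbf X,\mathbf Y)$ be as in Theorem 1, and let $Q_{\mathbf Y}$ and $Q_{\mathbf X,\mathbf Y}$ be universal assignments for the alphabets $\mathcal Y$ and $\mathcal X\times\mathcal Y$. Then $\widehat H_{Q_{\mathbf Y}}-\widehat H_{Q_{\mathbf X,\mathbf Y}}\to\mathrm I(\mathbf X\to\mathbf Y)$ in $L_2$ and in $L_1$.*

## IV. Application to Context Tree Weighting

This section is not needed for Theorem 1. It shows that the shorter argument also gives a rate of convergence.

**Proposition 1** *Let $\mathbf Z$ be a stationary ergodic finite-alphabet Markov process of order $k\ge1$. There is a constant $C$, depending only on $P$, such that for every assignment $Q$ and every $n$,*

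$$\|\widehat H_Q-\mathrm H(\mathbf Y\|\mathbf X)\|_2\le c\sqrt{D_n(Q)/n}+C/\sqrt n.$$

*Proof:* In the notation of the preceding proof, $R_i=P_i$ almost surely and $b_k=b$. By Lemma 2, it suffices to show that $\|\widehat H_R-b\|_2=O(n^{-1/2})$.

The blocks $S_i=Z_{i-k}^{i-1}$ form a stationary Markov chain, which by ergodicity is irreducible on its support. Let $M$ be its transition matrix. The kernel of $I-M$ consists of the constants, so its range consists of all functions of stationary mean zero. Write $g-b=u-Mu$. Then, for $n>k$,

$$\sum_{i=k+1}^n\big(g(S_i)-b\big)=u(S_{k+1})-u(S_{n+1})+\sum_{i=k+1}^n\big(u(S_{i+1})-(Mu)(S_i)\big).$$

The terms of the last sum are bounded and, by the Markov property, orthogonal. The right side therefore has $L_2$ norm $O(\sqrt n)$. ∎

Context tree weighting with a fixed depth of at least $k$ has $D_n(Q)=O(\log n)$ on these sources [12], [13]; initial symbols without a full context may be coded uniformly. Suppose that $(\mathbf X,\mathbf Y)$ and $\mathbf Y$ are both stationary ergodic Markov processes whose orders do not exceed the depth. Applying Proposition 1 to each gives

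$$\big\|\widehat H_{Q_{\mathbf Y}}-\widehat H_{Q_{\mathbf X,\mathbf Y}}-\mathrm I(\mathbf X\to\mathbf Y)\big\|_2=O\big(\sqrt{(\log n)/n}\big).$$

This improves by a factor of $\log n$ the $L_1$ bound $O(n^{-1/2}(\log n)^{3/2})$ of [5, Proposition 2], and it does not require aperiodicity. We do not claim that this rate is sharp. For entropy estimation with Dirichlet predictors and Markov sources with positive transition probabilities, Schürmann [14] obtains a root-mean-square error of $O(n^{-1/2})$.

## References

[1] J. Massey, "Causality, feedback and directed information," *Proc. Int. Symp. Inf. Theory Applic.*, pp. 303–305, 1990.

[2] G. Kramer, *Directed Information for Channels with Feedback*, Ph.D. dissertation, ETH Zurich, 1998.

[3] D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, "Directed information: Estimation, optimization and applications in communications and causality," arXiv:2602.09711, 2026.

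[4] L. Zhao, H. Permuter, Y.-H. Kim, and T. Weissman, "Universal estimation of directed information," *Proc. IEEE Int. Symp. Inf. Theory*, pp. 1433–1437, 2010.

[5] J. Jiao, H. H. Permuter, L. Zhao, Y.-H. Kim, and T. Weissman, "Universal estimation of directed information," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013; arXiv:1201.2334.

[6] M. Hutter, "Convergence and loss bounds for Bayesian sequence prediction," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, 2003; arXiv:cs/0301014.

[7] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968, Sec. 3.5.

[8] P. H. Algoet and T. M. Cover, "A sandwich proof of the Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 16, no. 2, pp. 899–909, 1988.

[9] D. Reeb and M. M. Wolf, "Tight bound on relative entropy by entropy difference," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015; arXiv:1304.0036.

[10] P. Sekatski et al., "Device-independent quantum key distribution from generalized CHSH inequalities," *Quantum*, vol. 5, 444, 2021.

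[11] M. L. Liu, F. Kanitschar, A. Arqand, and E. Y.-Z. Tan, "Lipschitz continuity of quantum-classical conditional entropies with respect to angular distance, and related properties of angular distance," arXiv:2210.04874, 2022.

[12] F. Willems, Y. Shtarkov, and T. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 653–664, 1995.

[13] T. Tjalkens, Y. Shtarkov, and F. Willems, "Sequential weighting algorithms for multi-alphabet sources," *6th Joint Swedish-Russian Int. Workshop Inf. Theory*, pp. 230–234, 1993.

[14] T. Schürmann, "Predictive self-entropy in Dirichlet universal coding: A factor-two central limit theorem and a Markov extension," arXiv:2611.31297, 2026.
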